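# Asymptotically Efficient Adaptive Strategies Against an Opponent Who Monitors Imperfectly

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a repeated zero-sum game with random rewards and an unknown parameter from a finite set, the optimal worst-case loss of the uninformed player is known to grow as $b(\theta)\log n$ under perfect monitoring. We ask how much of this loss is due to the opponent's ability to watch him. The informed opponent is allowed to see only a signal of the actions. We derive a lower bound and construct strategies which attain it by bluffing in place of probing. If the signal depends only on the uninformed player's action, then, barring exact ties, the optimal coefficient is obtained from the linear program for $b(\theta)$ by deleting every alternative that admits an undetectable bluff. If the opponent must play inferior actions to detect a bluff, and there is one confusing alternative, the coefficient is $(b(\theta)-c(\theta))^+$, where $c(\theta)$ is the opponent's own price of information.

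## 1 Introduction

This paper concerns the repeated game of Shimkin and Shwartz [12, 13], with one change: the informed player no longer sees everything. We begin with the model.

Two decision makers, DM1 (maximizing) and DM2, repeatedly play a finite zero-sum matrix game $G(\theta_0)$. The parameter $\theta_0$ lies in a finite set $\Theta$, and only DM2 knows it. At stage $t$ they choose a row $i_t\in\mathcal I$ and a column $j_t\in\mathcal J$. DM1 receives a reward $a_t$ with law $p_{\theta_0,i_t,j_t}$ on a finite subset of $[0,1]$. Independently of the reward, a signal $s_t$ is drawn from a known law $q(i_t,j_t)$ on a finite set. DM1 observes $(i_t,j_t,a_t,s_t)$ and may randomize privately. *DM2 observes only $(j_t,s_t)$.*

Let $v(\theta)$ be the value of $G(\theta)$. A strategy $\sigma$ of DM1 is judged by its worst-case relative loss

$$L_n^\sigma(\theta_0)=\max_\tau E_{\theta_0}^{\sigma,\tau}\Big(nv(\theta_0)-\sum_{t=1}^n a_t\Big),\tag{1.1}$$

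where $\tau$ ranges over the strategies of DM2 based on his observations.

When DM2 sees the whole history, the optimal rate is $b(\theta_0)\log n$ [13]. The constant has the form found by Lai and Robbins [7] for bandits and in [1] for controlled i.i.d. processes. It is computed against a stationary strategy of DM2, so his observations might seem irrelevant. However, the proof of the lower bound invokes a second opponent, who watches DM1 and changes his play when he begins to lose [13, Lemma 3.1]. We ask how the optimal loss depends on what this opponent can see.

The answer turns on *bluffs*. A bluff is a mixed action which makes DM1 look mistaken about the parameter while he profits from DM2's attempt to exploit the mistake. Under the assumptions of Section 2 we prove the following.

* If $q(i,j)$ does not depend on $j$, the optimal coefficient is given by the linear program for $b(\theta)$ with the constraint of each alternative that admits a bluff removed. If no constraint remains, the loss is bounded.
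* For any $q$, if there is one confusing alternative and its bluffs can be detected only through inferior columns, the optimal coefficient is $(b(\theta)-c(\theta))^+$. Here $c(\theta)$ is a constant of Lai–Robbins type for DM2.
* Suppose DM2's optimal strategies differ from game to game. Against an opponent who sees nothing, the loss is bounded for every parameter. If at stage $t$ he sees the first $t^\alpha$ stages, where $0<\alpha<1$, its optimal order is $\log\log n$ whenever $b(\theta)>0$.

When costly detection and several confusing alternatives occur together, we obtain bounds which need not coincide.

The criterion (1.1) is now usually called Nash regret. For unrestricted payoff matrices, a bound of order $\sqrt n$ up to logarithms appears in [10], and logarithmic or polylogarithmic bounds in [9, 6, 14]. These papers allow a fully adaptive opponent, and the information they vary is the learner's. To our knowledge, the dependence of the logarithmic term on the opponent's information has not been determined before. Actions which an observer cannot tell apart are a classical device in repeated games [2, 8], and costly monitoring is studied in [3]. Here it is the uninformed player who conceals something, namely what he has learned.

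Section 2 gives the assumptions and defines the coefficients. Section 3 proves the lower bound. Section 4 develops the bluffing sub-strategies, and Section 5 assembles them.

## 2 Assumptions and Notation

As in [13], for an array $W(i,j)$ we write $W[x,j)=\sum_i x_iW(i,j)$, and similarly $W(i,y]$ and $W[x,y]$. The vectors $x,y$ need not be normalized. Let $\overline A_\theta(i,j)$ be the mean reward and $d_\theta=v(\theta)-\overline A_\theta$. Let $K(\cdot,\cdot)$ be the Kullback–Leibler divergence, and $I_{\theta,\theta'}(i,j)=K(p_{\theta,i,j},p_{\theta',i,j})$. We write $\|\cdot\|$ for the $\ell_1$ norm and $e_j$ for a unit vector. The first three assumptions are those of [13].

**Assumption A1:** The support of $p_{\theta,i,j}$ does not depend on $\theta$.

**Assumption A2:** Each $G(\theta)$ has a unique pair $(x^*_\theta,y^*_\theta)$ of optimal strategies.

**Assumption A3:** No two games have the same value.

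When $\theta$ is fixed we write $x^*,y^*$ for its optimal strategies and $\mathcal I^*,\mathcal J^*$ for their supports, and put $g_j=-d_\theta[x^*,j)$. By A2 and strict complementarity [11], the non-negative numbers $d_\theta(i,y^*]$ and $g_j$ vanish exactly on $\mathcal I^*$ and $\mathcal J^*$, respectively. Moreover, for some $\kappa\in(0,1]$ and all mixed actions $x,y$,

$$\min_i d_\theta(i,y]\le-\kappa\|y-y^*\|,\qquad \max_{j\in\mathcal J^*}d_\theta[x,j)\ge\kappa\|x-x^*\|.\tag{2.1}$$

Indeed, a maximum of finitely many linear functions on a simplex grows linearly away from a unique minimizer. For the second inequality, note that if its left side is non-positive at $x$, then $x^*+t(x-x^*)$ is optimal for small $t>0$, so $x=x^*$.

The set of bad parameters for $\theta$ is

$$B(\theta)=\{\theta':v(\theta')>v(\theta),\ I_{\theta,\theta'}[x^*,y^*]=0\}.$$

Each $\theta'\in B(\theta)$ differs from $\theta$ on some cell of $\mathcal I\times\mathcal J^*$, since otherwise $y^*$ would hold DM1 to $v(\theta)$ in $G(\theta')$. Hence for $B'\subset B(\theta)$ the program

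$$b(\theta,B')=\min\big\{d_\theta[\eta,y^*]:\ \eta\in\mathbb R_+^{\mathcal I},\ I_{\theta,\theta'}[\eta,y^*]\ge1\ \ \forall\theta'\in B'\big\}\tag{2.2}$$

is feasible. Its value is positive if and only if $B'\ne\emptyset$. The constant of [13] is $b(\theta)=b(\theta,B(\theta))$.

**Definition 2.1** *A* bluff *for $\theta'\in B(\theta)$ is a mixed action $z$ such that*

$$d_{\theta'}[z,y^*]<0,\qquad q[z,j)=q[x^*,j)\quad\forall j\in\mathcal J^*.\tag{2.3}$$

*It is* perfect *if the equality holds for all $j\in\mathcal J$.*

Let $B_q(\theta)$ be the set of bad parameters with no bluff, and $\overline B_q(\theta)\supset B_q(\theta)$ the set of those with no perfect bluff. The last assumption excludes an exact tie. It is needed only for the lower bound.

**Assumption A4:** If $\theta'\in B_q(\theta)$ and $y^*_{\theta'}\ne y^*_\theta$, then no $z$ satisfying the equalities in (2.3) has $d_{\theta'}[z,y^*_\theta]=0$.

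We say that $\theta$ is in the *inspection case* if $B(\theta)=\{\theta'\}$ and $\theta'$ has a bluff but no perfect one. In that case put

$$K_j(z)=K(q[x^*,j),q[z,j)),\qquad f_j=g_j+b(\theta)I_{\theta,\theta'}[x^*,j),$$

$$c(\theta)=\sup_{z\text{ a bluff}}\ \min_{j\notin\mathcal J^*}\frac{f_j}{K_j(z)}\in(0,\infty].\tag{2.4}$$

Positivity holds because mixing a bluff with a little of $x^*$ gives a bluff with all $K_j$ finite. Note that $f_j=0$ exactly on $\mathcal J^*$. Finally, define

$$\beta(\theta)=\begin{cases}(b(\theta)-c(\theta))^+&\text{in the inspection case,}\\ b(\theta,\overline B_q(\theta))&\text{otherwise.}\end{cases}\tag{2.5}$$

Call $\theta$ *regular* if $B_q(\theta)=\overline B_q(\theta)$ or $\theta$ is in the inspection case. Each of the following implies regularity: $q(i,j)$ does not depend on $j$; $y^*_\theta$ is completely mixed; $|B(\theta)|\le1$.

Let $\Theta_0$ consist of the parameters with $\overline B_q(\theta)=\emptyset$, together with those in the inspection case for which $c(\theta)>b(\theta)$.

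## 3 The Lower Bound

Following [7, 13], call $\sigma$ *uniformly good* if $L_n^\sigma(\theta_0)=o(n^\alpha)$ for all $\theta_0\in\Theta$ and $\alpha>0$.

**Theorem 3.1** *For every uniformly good $\sigma$ and every $\theta$,*

$$\liminf_{n\to\infty}\frac{L_n^\sigma(\theta)}{\log n}\ge b(\theta,B_q(\theta)).$$

*If $\theta$ is regular, this lower limit is at least $\beta(\theta)$.*

**Proof:** Fix $\theta$. For probability vectors $P,P'$ and $0<\xi<1$, let

$$h_\xi(P,P')=\frac1\xi\Big(1-\sum_sP(s)^{1-\xi}P'(s)^\xi\Big).\tag{3.1}$$

This function is continuous, convex in $P'$, and positive unless $P=P'$. It increases to $K(P,P')$ as $\xi\downarrow0$.

For $\theta'\in B(\theta)$ let $X(\theta')$ be the compact convex set of mixed actions $z$ with $d_{\theta'}[z,y^*]\le0$. If $y^*_{\theta'}\ne y^*$, say that $\nu\in\mathbb R_+^{\mathcal J}$ *unmasks* $\theta'$ if, for some $\xi$,

$$\sum_j\nu_j\,h_\xi(q[x^*,j),q[z,j))\ge1\qquad\forall z\in X(\theta').$$

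If $y^*_{\theta'}=y^*$, say that $\nu=0$ unmasks $\theta'$.

**Lemma 3.1** *(i) Each $\theta'\in B_q(\theta)$ is unmasked by a vector supported on $\mathcal J^*$.*

*(ii) In the inspection case, for each $c'>c(\theta)$ there is an unmasking vector with $\sum_jf_j\nu_j\le c'$.*

**Proof:** (i) We may assume $y^*_{\theta'}\ne y^*$. By A4, the function $\sum_{j\in\mathcal J^*}h_{1/2}(q[x^*,j),q[z,j))$ is positive on $X(\theta')$. By compactness it is bounded away from zero.

(ii) Suppose some $z\in X(\theta')$ had $K_j(z)\le f_j/c'$ for every $j$. Mixing it with a bluff, with weight $t$ on the latter, would give a bluff with $K_j\le f_j/c'-\log(1-t)$. Letting $t\downarrow0$ would yield $c(\theta)\ge c'$. So there is no such $z$.

By compactness and monotone convergence there are then $\xi,\delta>0$ with

$$\max_j\big\{h_\xi(q[x^*,j),q[z,j))-f_j/c'\big\}\ge\delta\qquad\forall z\in X(\theta').$$

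The functions in braces are convex in $z$. The minimax theorem gives a probability vector $p$ such that $\sum_jp_jh_\xi(q[x^*,j),q[z,j))\ge\delta+\sum_jp_jf_j/c'$ on $X(\theta')$. Dividing $p$ by the right side gives $\nu$. □

**Lemma 3.2** *Let $\sigma$ be uniformly good, let $\nu^{\theta'}$ unmask $\theta'$ for each $\theta'\in B'\subset B(\theta)$, and put $\nu=\sum_{\theta'}\nu^{\theta'}$. For every $\alpha\in(0,1/3)$ there are $\eta_n\in\mathbb R_+^{\mathcal I}$ such that*

$$L_n^\sigma(\theta)/\log n\ge d_\theta[\eta_n,y^*]-\sum_jg_j\nu_j-o(1),\tag{3.2}$$

$$I_{\theta,\theta'}[\eta_n,y^*]+I_{\theta,\theta'}[x^*,\nu]\ge1-3\alpha-o(1)\qquad\forall\theta'\in B'.\tag{3.3}$$

**Proof:** Let $\bar x_t^{\vartheta}$ be the conditional law of $i_t$ under the parameter $\vartheta$, given DM2's past observations. As a function of these observations it does not depend on DM2's strategy, whose factors cancel in Bayes' formula. By A1 it is defined on the same histories for all $\vartheta$. Given DM2's past, $i_t$ and $j_t$ are independent. Thus, if $y_t$ is his mixed action, the expected loss is $E_\vartheta\sum_td_\vartheta[\bar x^\vartheta_t,y_t]$.

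Let $B''=\{\theta'\in B':y^*_{\theta'}\ne y^*\}$. Choose $\xi,\epsilon>0$ so that, for $\theta'\in B''$,

$$\sum_j\nu_j^{\theta'}h_\xi(q[x,j),q[z,j))\ge1-\alpha\quad\text{if }\|x-x^*\|\le\epsilon,\ d_{\theta'}[z,y^*]\le\epsilon.\tag{3.4}$$

Fix a large horizon $n$ and put $N=\lceil n^\alpha\rceil$. Say that $\theta'\in B''$ *marks* stage $t\le n$ if $d_{\theta'}[\bar x_t^{\theta'},y^*]\le\epsilon$ and $\theta'$ has marked fewer than $N$ earlier stages. DM2 can compute the marks. Let $\tau$ be the strategy

$$y_t=y^*+\frac{\log n}{N}\sum_{\theta'\text{ marks }t}\big(\nu^{\theta'}-\|\nu^{\theta'}\|y^*\big).$$

There are $O(N)$ marked stages, so $\sum_t\|y_t-y^*\|=O(\log n)$. At a stage marked by $\theta'$ we have $y_t\ge\frac12y^*+\frac{\log n}N\nu^{\theta'}$. Probabilities below refer to $\tau$ unless another strategy is named.

*Step 1.* Let $Y$ be the sum of $\|\bar x_t^\theta-x^*\|$ over the marked stages. We claim that

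$$E_\theta Y=o(N).\tag{3.5}$$

Put $\zeta=N^{-2/3}$. Obtain $\tau'$ from $\tau$ by playing $(1-\zeta)y_t+\zeta e_j$ at marked stages, where $j\in\mathcal J^*$ maximizes $d_\theta[\bar x_t^\theta,j)$. By (2.1) and $d_\theta(i,y^*]\ge0$,

$$L_n^\sigma(\theta)\ge\zeta\kappa E_\theta^{\tau'}Y-O(\log n).$$

Hence $E_\theta^{\tau'}Y=o(N)$. Each marked stage contributes $O(\zeta^2)$ to the divergence between the laws under $\tau'$ and $\tau$. By Pinsker's inequality their variation distance is $O(N^{-1/6})$. Since $Y=O(N)$, the claim follows.

*Step 2.* For each $\theta'\in B'$ we find an event $F$ with

$$P_\theta(F)\to1,\qquad P_{\theta'}(F)=O(n^{3\alpha-1}).\tag{3.6}$$

Suppose first that $y^*_{\theta'}=y^*$. For both $\vartheta=\theta$ and $\vartheta=\theta'$, the sum $\sum_td_\vartheta(i_t,y^*]$ has non-negative terms and mean at most $L_n^\sigma(\vartheta)+O(\log n)$. Its terms are positive off $\mathcal I^*$ when $\vartheta=\theta$, and equal $v(\theta')-v(\theta)$ on $\mathcal I^*$ when $\vartheta=\theta'$. By Markov's inequality, (3.6) holds for the event that $i_t\in\mathcal I^*$ in at least half of the stages.

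Now let $\theta'\in B''$, and let $D$ be the event that $\theta'$ marks fewer than $N$ stages. Consider the strategy which follows $\tau$ through the $N$-th stage marked by $\theta'$, and plays $y^*_{\theta'}$ afterwards. It agrees with $\tau$ on $D$. Under $\theta'$, the conditional loss exceeds $\epsilon$ at unmarked stages before the switch, and is non-negative after the switch. Therefore

$$L_n^\sigma(\theta')\ge\epsilon nP_{\theta'}(D)-O(N),$$

so $P_{\theta'}(D)=O(n^{\alpha-1})$. Let $Z$ be the log-likelihood ratio of $\theta$ to $\theta'$ for DM2's observations. A change of measure gives

$$P_\theta\big(D,\ Z\le(1-2\alpha)\log n\big)\le n^{1-2\alpha}P_{\theta'}(D)\to0.$$

To treat the complement of $D$, put

$$V=\sum_{t\le n}\sum_jy_t(j)\,h_\xi\big(q[\bar x_t^\theta,j),q[\bar x_t^{\theta'},j)\big).$$

By (3.1) and successive conditioning, $E_\theta e^{\xi(V-Z)}\le1$. Thus $Z\ge V-\alpha\log n$ with $P_\theta$-probability tending to one. By (3.5), also with probability tending to one, at most $\alpha N$ marked stages have $\|\bar x_t^\theta-x^*\|>\epsilon$. Off $D$, (3.4) then gives $V\ge(1-\alpha)^2\log n$. So $F=\{Z\ge(1-3\alpha)\log n\}$ satisfies (3.6).

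The divergence between the laws of the full history under $\theta$ and $\theta'$ is $E_\theta\sum_tI_{\theta,\theta'}(i_t,j_t)$. By data processing,

$$E_\theta\sum_{t\le n}I_{\theta,\theta'}(i_t,j_t)\ge P_\theta(F)\log\frac1{P_{\theta'}(F)}-\log2\ge(1-3\alpha-o(1))\log n.\tag{3.7}$$

*Step 3.* Put $\eta_n=E_\theta\sum_t\bar x_t^\theta/\log n$. Let $\phi_{\theta'}\in[0,1]$ be the expected number of stages marked by $\theta'$, divided by $N$. For any array $W$ with $W[x^*,y^*]=0$, (3.5) gives

$$\frac{E_\theta\sum_tW(i_t,j_t)}{\log n}=W[\eta_n,y^*]+\sum_{\theta'\in B''}\phi_{\theta'}W[x^*,\nu^{\theta'}]+o(1).$$

Taking $W=d_\theta$ gives (3.2). Taking $W$ to be each information array in turn and using (3.7) gives (3.3). □

To prove the theorem, first apply Lemma 3.2 to $B'=B_q(\theta)$ with the vectors of Lemma 3.1(i). The terms containing $\nu$ vanish, and (2.2) gives the lower bound $(1-3\alpha)b(\theta,B_q(\theta))$. Let $\alpha\downarrow0$.

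It remains to treat the inspection case. Since $L_n^\sigma(\theta)\ge0$, we may assume $c(\theta)<b(\theta)$. By homogeneity, $d_\theta[\eta,y^*]\ge b(\theta)I_{\theta,\theta'}[\eta,y^*]$ for every $\eta\ge0$. Lemmas 3.1(ii) and 3.2 therefore give the lower bound

$$(1-3\alpha)b(\theta)-\sum_jf_j\nu_j\ge(1-3\alpha)b(\theta)-c'.$$

Let $\alpha\downarrow0$ and $c'\downarrow c(\theta)$. □

**Discussion:** The coefficient can be read as follows. Under $\theta'$, DM2 plays $y^*_\theta$ in the hope that DM1 wrongly believes in $\theta$. Bluffing makes this unprofitable unless DM2 can single out the mistaken player, and to single out an event of probability $1/n$ he needs $\log n$ units of evidence. Column $j$ gives him $K_j(z)$ units. Under $\theta$ it also gives DM1 an extra reward $g_j$ and some free information, together worth $f_j$. So DM1 buys information at the price $b(\theta)$, and DM2 must buy as much at the price $c(\theta)$ to force the purchase.

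**Example:** Let $\Theta=\{\theta,\theta'\}$, with Bernoulli rewards of means

$$\overline A_\theta=\begin{pmatrix}0.4&0.4+g\\0.2&0.6\end{pmatrix},\qquad \overline A_{\theta'}=\begin{pmatrix}0.4&0.4+g\\0.8&0.6\end{pmatrix},\qquad0<g<0.2.$$

The saddle points are $(1,1)$ and $(2,2)$, and $b(\theta)=1/(6\log2)$.

* If $q(1,1)\ne q(2,1)$, however slightly, there is no bluff and $\beta(\theta)=b(\theta)$.
* If the signal is constant, then $\theta\in\Theta_0$.
* If column 1 shows nothing and column 2 shows DM1's row, the bluffs are the $z$ with $z_2>1/2$, and $K_2(z)=-\log(1-z_2)$. Hence $\beta(\theta)=(1/6-g)^+/\log2$.

## 4 Bluffing Strategies: Preliminary Results

### 4.1 Discussion and Results

Fix $\theta$ and $\epsilon>0$. We construct a sub-strategy with a stopping rule, called a *trial* for $\theta$. During the trial DM1 appears to believe in $\theta$, but he first forms a private belief $\vartheta$ and bluffs if $\vartheta\ne\theta$. The trial probes only enough to keep a mistaken player either very improbable or hidden among the bluffers.

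We choose a set $H\subset B(\theta)$, bluffs $z_\vartheta$ for $\vartheta\in H$, a vector $\eta\in\mathbb R_+^{\mathcal I}$, and numbers $\pi>0$, $w\in[0,1]$, $r_j\ge0$. They will satisfy

$$\begin{gathered}I_{\theta,\theta'}[\eta,y^*]>1\quad(\theta'\in\overline B_q(\theta)),\qquad d_\theta[\eta,y^*]<\pi,\\ \pi w\le\beta(\theta)+\epsilon,\qquad\pi r_j<g_j\quad(j\notin\mathcal J^*),\end{gathered}\tag{4.1}$$

with $r_j=0$ on $\mathcal J^*$, and $w=0$ if $\theta\in\Theta_0$. We also put $z_\theta=x^*$.

*Outside the inspection case*, take $H=B(\theta)\setminus\overline B_q(\theta)$, perfect bluffs, and $r=0$. If $\overline B_q(\theta)\ne\emptyset$, take $w=1$ and $\pi=\beta(\theta)+\epsilon$, and let $\eta$ be a slightly enlarged minimizer in (2.2). Otherwise take $w=0$, $\pi=1$, $\eta=x^*$.

*In the inspection case*, take $H=\{\theta'\}$ and write $b,c$ for $b(\theta),c(\theta)$. If $c>b$, take $w=0$. Otherwise take $w\in(0,1)$ with $b-c<wb<b-c+\epsilon$. In both cases $0<(1-w)b<c$. By (2.4) there are a bluff $z_{\theta'}$ and numbers $0\le r_j<g_j/b$ with

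$$(1-w)K_j(z_{\theta'})<r_j+I_{\theta,\theta'}[x^*,j),\qquad j\notin\mathcal J^*.\tag{4.2}$$

Then (4.1) holds with $\pi$ slightly above $b$ and $\eta$ a slightly enlarged minimizer.

As in [13], deviations of DM2 from $y^*$ will be punished. Two rules serve this purpose. The first is a multiplicative-weights rule with a favored expert, an idea from [4, 5].

**Lemma 4.1** *(i) For $0<\lambda\le1/2$ there is a rule $\tilde x_k=\tilde x_k(j_1,\dots,j_{k-1})$ such that, for every sequence of columns and every $m$,*

$$\sum_{k\le m}d_\theta[\tilde x_k,j_k)\le\frac{\log(1+|\mathcal I|)}\lambda-\Big(\kappa\Big\|\sum_{k\le m}(e_{j_k}-y^*)\Big\|-\lambda m\Big)^+.$$

*(ii) There are $M,\delta>0$ and, for each cell $(i_0,j_0)\in\mathcal I\times\mathcal J^*$, a mixed action $x$ with $d_\theta[x,j)\le-\delta+Mx_{i_0}\mathbf 1\{j=j_0\}$ for all $j$.*

The proof is in the Appendix. The trial uses small positive constants $\rho,\mu,\gamma,\lambda$, chosen in that order, and a large integer $C$. Put $R=C^2$.

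**Sampling phase.** Go through the cells of $\mathcal I\times\mathcal J^*$ in turn. For each cell, use its action from Lemma 4.1(ii) until $C$ rewards from that cell have been recorded. If this is unfinished after $R$ stages, the trial ends. Otherwise let the *belief* $\vartheta$ maximize the likelihood of the recorded rewards over $\{\theta\}\cup H$, with ties going to the larger value.

**Main phase.** Number its stages $t=1,2,\dots$. Each stage is either *probing* or *routine*. Among the first $t$ stages, let $m_t$ count the probing ones, and let $m_t(j)$ count the probing ones with column $j$. Let $S_t$ be the sum of $e_{j_k}-y^*$ over the routine ones. Put

$$u_t=\rho\min_{j\in\mathcal J^*}\frac{m_t(j)}{y_j^*},\qquad U_t=C+w\log t+\sum_{k<t,\ k\text{ routine}}r_{j_k}.$$

Stage $t$ is probing if $u_{t-1}<U_t$, and routine otherwise. One copy of the rule $\tilde x$ is run on the columns of the probing stages, and another on those of the routine stages.

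* At a probing stage, play $\rho\eta+(1-\rho\|\eta\|)\tilde x$.
* At a routine stage, toss a private coin. With probability $\mu$ play $\frac12(x^*+\tilde x)$. Otherwise play $z_\vartheta$, and call the stage *covert*.

Let $\Lambda_t^r(\theta_1,\theta_2)$ be the log-likelihood ratio of the rewards from routine stages up to $t$ whose column is in $\mathcal J^*$. For $\theta'\in\overline B_q(\theta)$ we also define a statistic $\Gamma_t(\theta')$. Outside the inspection case it is the log-likelihood ratio of $\theta$ to $\theta'$ for the probing rewards. In the inspection case,

$$\Gamma_t(\theta')=\Lambda_t-(1-w)Z_t,\qquad Z_t=\sum_{k\le t,\ k\text{ covert}}\log\frac{q[x^*,j_k)(s_k)}{q[z_{\theta'},j_k)(s_k)},$$

where $\Lambda_t$ is the log-likelihood ratio of $\theta$ to $\theta'$ for the probing and covert rewards. Thus $Z_t$ measures the evidence given away that DM1 is not bluffing.

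The trial ends after the first stage $t$ at which one of the following holds.

* **(E1)** $\|S_t\|+m_t>R+\gamma t$.
* **(E2)** $\Lambda_t^r(\theta_1,\vartheta)>C+3\log t$ for some $\theta_1\in\Theta$.
* **(E3)** Stage $t+1$ is due to be routine, and $\Gamma_t(\theta')<(1+\gamma)w\log(t+1)$ for some $\theta'\in\overline B_q(\theta)\setminus\{\vartheta\}$.

From here on, $M$ and $\delta$ denote positive constants which may change from line to line. They do not depend on $C$, $n$ or $\tau$.

**Proposition 4.1** *Let $T$ be the length of the trial, $\hat T=\min(T,n)$, and $\ell=\sum_{t\le\hat T}d_{\theta_0}(i_t,j_t)$. The small constants can be chosen so that, for all large $C$, all $n\ge1$ and all $\tau$:*

*(i) If $\theta_0=\theta$, then $E\ell\le MC-\delta R\,P(T\le n)+\pi w\log n\;P(T>n)$.*

*(ii) If $\theta_0\ne\theta$, then $E\ell\le MR-\delta E\hat T$.*

By (i), DM2 pays for ending a trial of the true parameter. By (ii), he pays for prolonging any other trial.

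### 4.2 Proofs

We first reduce the proposition to the main phase. The sampling phase lasts at most $R$ stages. Under $\theta$, Lemma 4.1(ii) bounds its expected loss by $MC$ minus $\delta$ times its expected length. This accounts for the trials which end there.

Now condition on the actions and signals of a completed sampling phase. This fixes the remaining horizon and DM2's continuation strategy. The recorded rewards remain independent, since they have influenced no action.

For $\theta_0\in\{\theta\}\cup H$, define the *correct belief* $\vartheta_0$ as the element of $\{\theta\}\cup H$ of largest value whose reward laws agree with those of $\theta_0$ on $\mathcal I\times\mathcal J^*$. Then $\vartheta_0=\theta$ if and only if $\theta_0=\theta$. Chernoff's bound gives, conditionally,

$$P(\vartheta\ne\vartheta_0)\le Me^{-\delta C}.\tag{4.3}$$

For the rest of this section, $n,T,\hat T,\ell$ refer to the main phase, and $P^\vartheta$ is its law under $\theta_0$ with belief $\vartheta$. We extend the process beyond $T$ by ignoring the stopping rules. In this process no action depends on a reward. The schedule and both copies of $\tilde x$ depend only on the columns. In computing $E\ell$ we may replace $d_{\theta_0}(i_t,j_t)$ by $d_{\theta_0}[x_t,j_t)$, where $x_t$ is DM1's mixed action before the coin is tossed.

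By (E1), $\|S_t\|+m_t\le R+\gamma t+2$ for $t\le T$. Hence, for any function $\phi$ of the column,

$$\Big|\sum_{k\le\hat T,\ k\text{ routine}}\phi(j_k)-\hat T\sum_jy_j^*\phi(j)\Big|\le\max|\phi|\,(R+\gamma\hat T+2).\tag{4.4}$$

Also, for $\gamma\le1/2$,

$$\hat T\le2\,\#\{k\le\hat T:k\text{ routine}\}+2R+4.\tag{4.5}$$

**Lemma 4.2** *The bound*

$$E^\vartheta\ell\le MR-\delta E^\vartheta\hat T\tag{4.6}$$

*holds if $d_{\theta_0}[z_\vartheta,y^*]<0$. It also holds if $\theta_0\notin H$ and $(\theta_0,\vartheta)\ne(\theta,\theta)$.*

**Proof:** By (4.4),

$$\sum_{t\le\hat T}d_{\theta_0}[x_t,j_t)\le\big(\mu+(1-\mu)d_{\theta_0}[z_\vartheta,y^*]\big)\hat T+2(R+\gamma\hat T+2).$$

This proves the first assertion for small $\mu$ and $\gamma$. For the second, note that $\ell\le\hat T$, so (4.6) also follows from $E^\vartheta\hat T\le MR$. There are three cases.

(a) Suppose $\theta_0\in B(\theta)\setminus H$. Then we are outside the inspection case, $w=1$, and $E^\vartheta e^{\Gamma_t(\theta_0)}=1$. By (E3), the probability that stage $t$ is routine and $t\le T$ is at most $t^{-1-\gamma}$. Now (4.5) gives $E^\vartheta\hat T\le MR$.

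(b) Suppose $I_{\theta_0,\vartheta}[x^*+z_\vartheta,y^*]>0$. At routine stages $x_t\ge\frac\mu2(x^*+z_\vartheta)$. For small $\gamma$, (4.4) gives

$$E^\vartheta\Lambda^r_{\hat T}(\theta_0,\vartheta)\ge\delta E^\vartheta\hat T-MR.$$

By (E2), $\Lambda^r_{\hat T}(\theta_0,\vartheta)\le C+3\log\hat T+M$. Again $E^\vartheta\hat T\le MR$.

(c) Suppose neither holds. Then $\theta_0$ agrees with $\vartheta$, and hence with $\theta$, on $\mathcal I^*\times\mathcal J^*$. Since $\theta_0\notin B(\theta)$, we have $v(\theta_0)\le v(\theta)$. Furthermore,

$$\overline A_{\theta_0}[z_\vartheta,y^*]=\overline A_\vartheta[z_\vartheta,y^*]\ge v(\vartheta)\ge v(\theta)\ge v(\theta_0).$$

One of the last two inequalities is strict by A3, so the first assertion applies. □

The next lemma shows that the gains from bluffing cover the losses from a mistaken belief.

**Lemma 4.3** *If $\theta_0\in H$ and $C$ is large, then $E\ell\le MR-\delta E\hat T$, where $E$ averages over the belief.*

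**Proof:** Let $T^0$ be the smallest of $n$, the first time of (E1), and, outside the inspection case only, the first time of (E3). Put $\overline T=E^{\vartheta_0}T^0$.

With the correct belief, $\hat T=T^0$ unless (E2) occurs. Condition on all actions, signals and probing rewards, which determine $T^0$. The routine rewards in columns of $\mathcal J^*$ are then independent, with the laws prescribed by $\vartheta_0$. So (E2) has conditional probability at most $|\Theta|\sum_te^{-C}t^{-3}\le1/2$, and

$$E^{\vartheta_0}\hat T\ge\overline T/2.\tag{4.7}$$

Also $d_{\theta_0}[z_{\vartheta_0},y^*]\le d_{\vartheta_0}[z_{\vartheta_0},y^*]<0$, so (4.6) holds for $\vartheta_0$.

We claim that every other belief satisfies

$$E^\vartheta\hat T\le2\overline T+MR.\tag{4.8}$$

Outside the inspection case the bluffs are perfect. The columns, the signals, and the rows and rewards of the probing stages therefore have the same joint law under every belief. They determine $T^0$, so $E^\vartheta\hat T\le E^\vartheta T^0=\overline T$.

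In the inspection case, $\theta_0=\vartheta_0=\theta'$ and the other belief is $\theta$. If stage $t\le\hat T$ is routine under belief $\theta$, then (E3) gives

$$\Lambda_{t-1}\ge(1-w)Z_{t-1}+w(1+\gamma)\log t.$$

Hence either $\Lambda_{t-1}\ge(1+\gamma)\log t$, which has probability at most $t^{-1-\gamma}$, or $\Lambda_{t-1}\ge Z_{t-1}$. For the second alternative,

$$\begin{aligned}P^\theta(t\le T^0,\ \Lambda_{t-1}\ge Z_{t-1})&\le E^\theta\big[e^{\Lambda_{t-1}-Z_{t-1}};\,t\le T^0\big]\\&=E^\theta\big[e^{-Z_{t-1}};\,t\le T^0\big]\le P^{\theta'}(t\le T^0).\end{aligned}$$

The equality integrates out the rewards, whose true parameter is $\theta'$. The last step holds because $e^{-Z_{t-1}}$ is the likelihood ratio of belief $\theta'$ to belief $\theta$ for the coins, columns and signals, while $\{t\le T^0\}$ depends only on past columns. Summing over $t$ and using (4.5) proves (4.8).

Let $\delta_1\le1$ be the constant in (4.6), and $p=P(\vartheta\ne\vartheta_0)$. By (4.6)–(4.8),

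$$E\big(\ell+\tfrac12\delta_1\hat T\big)\le MR-\tfrac14(1-p)\delta_1\overline T+3p\overline T.$$

By (4.3) the right side is at most $MR$ for large $C$. □

**Lemma 4.4** *If $\theta_0=\vartheta=\theta$, then $E^\theta\ell\le MC-\delta R\,P^\theta(T\le n)+\pi w\log n\;P^\theta(T>n)$.*

**Proof:** Let $y_{\min}=\min_{j\in\mathcal J^*}y_j^*$ and $\Delta=\pi-d_\theta[\eta,y^*]>0$. By (4.1) we may require

$$\rho(\|\eta\|+\pi/y_{\min})\le\kappa/2,\qquad(1-\mu)g_j\ge\pi r_j,\qquad\lambda\le\min(\rho\Delta,\kappa\gamma/2).$$

Let $S'_t$ be the sum of $e_{j_k}-y^*$ over the probing stages. Then $\rho m_t\le u_t+\rho\|S'_t\|/y_{\min}$. By Lemma 4.1(i), the probing stages contribute to $\sum_{k\le t}d_\theta[x_k,j_k)$ at most

$$\rho m_t(\pi-\Delta)+\rho\|\eta\|\|S'_t\|-\tfrac12(\kappa\|S'_t\|-\lambda m_t)+M\le\pi u_t-\tfrac12\rho\Delta m_t+M.$$

The routine stages contribute at most

$$M-(1-\mu)\sum_{k\le t,\ k\text{ routine}}g_{j_k}-\tfrac\mu2(\kappa\|S_t\|-\lambda t)^+.$$

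The probing rule ensures $u_t\le U_t+M$. Adding the two bounds, we get

$$\sum_{k\le t}d_\theta[x_k,j_k)\le MC+\pi w\log t-\delta\big(m_t+(\kappa\|S_t\|-\lambda t)^+\big).\tag{4.9}$$

If (E1) holds at $t$, the last bracket is at least $\kappa(R+\gamma t/2)$. The right side is then at most $MC-\delta R$.

Let $F$ be the event that (E2) or (E3) ends the trial. In view of (4.9), it suffices to prove

$$P^\theta(F)\le Me^{-\delta C},\qquad E^\theta[w\log T;F]\le M.\tag{4.10}$$

Condition (E2) holds at $t$ with probability at most $Me^{-C}t^{-3}$, which settles its contribution.

For (E3), fix $\theta'\in\overline B_q(\theta)$ and put $I^\xi(i,j)=h_\xi(p_{\theta,i,j},p_{\theta',i,j})$. By (4.1), $I^\xi[\eta,y^*]\ge1+2\gamma$ for small $\gamma$ and $\xi$. Let $X$ be an increment of $\Gamma(\theta')$, and condition on the past and on the current column $j$.

At a probing stage, (3.1) gives $Ee^{-\xi X}\le\exp(-\xi\rho I^\xi[\eta,j))$. At a routine stage, $X=0$ unless we are in the inspection case and $j\notin\mathcal J^*$. Then $X$ has a finitely supported law depending only on $j$. By (4.2) its mean is

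$$(1-\mu)\big(I_{\theta,\theta'}[x^*,j)-(1-w)K_j(z_{\theta'})\big)>-r_j.$$

So $Ee^{-\xi X}\le e^{\xi r_j}$ at all routine stages, provided $\xi$ is small. Consequently $\exp\{\xi(V_t-\Gamma_t(\theta'))\}$ is a supermartingale, where

$$V_t=\rho\sum_{k\le t,\ k\text{ probing}}I^\xi[\eta,j_k)-\sum_{k\le t,\ k\text{ routine}}r_{j_k}.$$

The first term is at least $(1+2\gamma)u_t$. If stage $t+1$ is due to be routine, then $u_t\ge U_{t+1}$, and so $V_t\ge C+(1+2\gamma)w\log(t+1)$. Thus (E3) for $\theta'$ implies $V_t-\Gamma_t(\theta')>C+\gamma w\log(t+1)$.

By the maximal inequality, for $u\ge0$, the probability that (E3) holds at some $t$ with $w\log t\ge u$ is at most $|\Theta|e^{-\xi(C+\gamma u)}$. This proves (4.10). □

**Proof of Proposition 4.1:** Lemmas 4.2 and 4.3 give (ii). For (i), Lemma 4.4 covers the correct belief. A wrong belief has probability at most $Me^{-\delta C}$ and costs at most $MR$ by Lemma 4.2. Since $Re^{-\delta C}\le M$, wrong beliefs change the bound only by a constant. □

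## 5 The Optimal Strategy

It remains to decide which parameter to try. Order $\Theta$ by value, and let $2\Delta_0$ be the smallest gap between two values.

To *screen* $\theta$, play $x^*_\theta$ and count stages afresh. Reject $\theta$ as soon as $\sum_{k\le t}(a_k-v(\theta)+\Delta_0)<-C$. Accept it if this has not happened after $C^3$ stages.

**Strategy $\sigma_\epsilon$.** Play in cycles, discarding all data between them. In each cycle, screen the parameters in decreasing order until one is accepted, the lowest being accepted without screening. Then run the trial for the accepted parameter. The cycle ends when the trial does.

The optimal strategy will run $\sigma_1,\sigma_{1/2},\sigma_{1/3},\dots$ in succession.

**Theorem 5.1** *Under A1–A3 there is a strategy $\sigma^*$ such that*

*(i) $\sup_nL_n^{\sigma^*}(\theta_0)<\infty$ for every $\theta_0\in\Theta_0$;*

*(ii) $\limsup_nL_n^{\sigma^*}(\theta_0)/\log n\le\beta(\theta_0)$ for every $\theta_0\in\Theta$.*

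*If A4 also holds, then at every regular parameter $L_n^{\sigma^*}(\theta_0)/\log n\to\beta(\theta_0)$, and no uniformly good strategy has a smaller coefficient.*

Give $\sigma_\epsilon$ a *budget* $N$, charged one unit for each stage spent in a trial for a parameter outside $\Theta_0$. Interrupt the strategy after stage $n$ or when the budget is used up, whichever comes first.

**Lemma 5.1** *For a suitable $C$ there are $M_\epsilon,\delta_\epsilon>0$ such that, for all $n,N,\tau$, the expected loss until the interruption is at most*

$$\begin{cases}M_\epsilon+(\beta(\theta_0)+\epsilon)\log\min(n,N),&\theta_0\notin\Theta_0,\\ M_\epsilon-\delta_\epsilon N\,P(\text{the budget is used up by stage }n),&\theta_0\in\Theta_0.\end{cases}$$

**Proof:** At the start of a trial, condition on the entire past. DM2's continuation is again a strategy based on columns and signals. The number of stages available to the trial is also fixed. So Proposition 4.1 applies.

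Consider one cycle. Let $\ell$ be its loss, $D$ the time it spends in a trial for a parameter other than $\theta_0$, and $F$ the event that it is completed by the time of the interruption.

While $\theta>\theta_0$ is being screened, the realized loss after $t$ stages is at most $C+1-\Delta_0t$. If such a $\theta$ is accepted, the term $-\Delta_0C^3$ outweighs the cost $MR$ of its trial by more than $R$, for large $C$.

Screening $\theta_0$ has non-positive expected loss. By Hoeffding's lemma and the maximal inequality, $\theta_0$ is rejected with probability at most $e^{-\delta C}$. After such a rejection, the rest of the cycle adds at most $MC^3$ to the conditional mean of $\ell+\delta D$. If instead $\theta_0$ is accepted, Proposition 4.1(i) applies.

Altogether,

$$E(\ell+\delta D)\le MC-\delta R\,P(F)+Q\,P(F^c),$$

where $Q=0$ if $\theta_0\in\Theta_0$, and $Q=(\beta(\theta_0)+\epsilon)\log\min(n,N)$ otherwise. Fix $C$ so large that $MC\le\delta R$. The right side is then at most $(MC+Q)P(F^c)$.

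At most one cycle is incomplete, so the sum over all cycles is at most $MC+Q$. Finally, if $\theta_0\in\Theta_0$, every stage charged to the budget is counted in some $D$. □

**Proof of Theorem 5.1:** Write $M_k,\delta_k$ for the constants of $\sigma_{1/k}$. Choose integers $n_1<n_2<\cdots$ with

$$n_m\ge\max_{k\le m}\frac{M_{k+1}}{\delta_k},\qquad\log n_m\ge m\Big(\sum_{l<m}\log n_l+\sum_{l\le m+1}M_l\Big).$$

Split this sequence into consecutive groups of sizes $1,2,3,\dots$, and privately draw $N_k$ uniformly from the $k$-th group. The strategy $\sigma^*$ runs $\sigma_{1/k}$ until its budget $N_k$ is used up, and then starts $\sigma_{1/(k+1)}$.

Let $\theta_0\in\Theta_0$, and let $A_k$ be the event that $\sigma_{1/k}$ is used by stage $n$. By Lemma 5.1, this strategy contributes at most $M_kP(A_k)-M_{k+1}P(A_{k+1})$. The sum telescopes to at most $M_1$, which proves (i).

Let $\theta_0\notin\Theta_0$ and $n_m\le n<n_{m+1}$, with $n_m$ in the $k$-th group. The first strategy whose budget exceeds $n$ has index $k$ or $k+1$, and no later one is used. Hence

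$$L_n^{\sigma^*}(\theta_0)\le\sum_{l\le k+1}M_l+(\beta(\theta_0)+1)\,E\sum_{l:N_l\le n}\log N_l+\Big(\beta(\theta_0)+\frac1k\Big)\log n.$$

The first term is at most $(\log n)/m$. Since $n_m$ is drawn with probability $1/k$, the expectation is at most $(1/m+1/k)\log n$. Both $m$ and $k$ tend to infinity with $n$, so (ii) follows. The last assertion is Theorem 3.1. □

We close with three particular forms of monitoring.

**Corollary 5.1** *Assume A1–A3.*

*(i) If $x\mapsto q[x,j)$ is injective for every $j$, the optimal coefficient is $b(\theta)$.*

*(ii) If the signal is constant, the optimal coefficient is $b(\theta,\{\theta'\in B(\theta):y^*_{\theta'}=y^*_\theta\})$. In particular, if the $y^*_\theta$ are distinct, a single strategy has bounded loss for every parameter.*

*(iii) Let the $y^*_\theta$ be distinct, and let $0<\alpha<1$. Suppose that at stage $t$ DM2 knows his own past actions, and the actions and rewards of the past stages $k\le t^\alpha$. Then some strategy has loss $O(\log\log n)$ for every parameter. If $B(\theta)\ne\emptyset$, every uniformly good strategy has $\liminf_nL_n^\sigma(\theta)/\log\log n>0$.*

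**Proof:** In (i), only $x^*$ satisfies the equalities in (2.3), and $d_{\theta'}[x^*,y^*]>0$. In (ii), every mixed action satisfies them, so a bluff exists exactly when $y^*_\theta$ is not optimal in $G(\theta')$, and every bluff is perfect. In both cases A4 holds and all parameters are regular. Part (iii) is proved in the Appendix. □

## Appendix

**Proof of Lemma 4.1**

(i) Put $W_k(i)=\prod_{l\le k}(1-\lambda d_\theta(i,j_l))$ and $\Phi_k=1+\sum_iW_k(i)$. Define

$$\tilde x_k=\Big(x^*+\sum_iW_{k-1}(i)e_i\Big)\Big/\Phi_{k-1}.$$

Since $d_\theta[x^*,j)\le0$, we have $\Phi_k/\Phi_{k-1}\le1-\lambda d_\theta[\tilde x_k,j_k)$. Therefore

$$\lambda\sum_{k\le m}d_\theta[\tilde x_k,j_k)\le\log(1+|\mathcal I|)-\log\Phi_m.$$

Clearly $\log\Phi_m\ge0$. By (2.1) and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\log\Phi_m\ge\max_i\log W_m(i)\ge\lambda\kappa\Big\|\sum_{k\le m}(e_{j_k}-y^*)\Big\|-\lambda^2m.$$

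(ii) By the minimax theorem it suffices to find, for each $y$, a row $i$ with $d_\theta(i,y]-My_{j_0}\mathbf 1\{i=i_0\}\le-\delta$. If $y_{j_0}\ge y^*_{j_0}/2$, take $i=i_0$, with $M$ large. Otherwise use the first inequality of (2.1). □

**Proof of Corollary 5.1(iii)**

For the upper bound, restart the strategy of part (ii) after the stages $n_k$, where $n_{k+1}=\lfloor n_k^{1/\alpha}\rfloor$ and $n_1$ is large. During each block DM2 sees none of DM1's play in that block. Each block therefore has bounded loss, and there are $O(\log\log n)$ blocks.

For the lower bound, fix $\theta'\in B(\theta)$ and put $\Delta=v(\theta')-v(\theta)$. By Kuhn's theorem we may take $\sigma$ to be behavioral. Now let $n_1=2$, $m_k=\lceil n_k^{1/\alpha}\rceil$ and $n_{k+1}=m_k^2$. Probabilities refer to the stationary strategy $y^*_\theta$. The expected loss under $\theta$ against this strategy is non-decreasing in the horizon. Let $\ell_k$ be its value at $n_k$.

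Let $F_k$ be the set of histories of length $n_k$ after which DM1 stays in $\mathcal I^*$ through stage $n_{k+1}$ with probability at least $1-\Delta/4$. This conditional probability is the same under $\theta$ and $\theta'$. After stage $m_k$, DM2 knows whether $F_k$ occurred, and he can switch to $y^*_{\theta'}$ if it did not. Thus

$$L^\sigma_{n_{k+1}}(\theta')\ge-m_k+\tfrac12\Delta(n_{k+1}-m_k)P_{\theta'}(F_k),$$

which gives $P_{\theta'}(F_k)=O(1/m_k)$.

If $P_\theta(F_k)\le1/2$, then DM1 leaves $\mathcal I^*$ during the block with probability at least $\Delta/8$. So $\ell_{k+1}\ge\ell_k+\delta$ for a fixed $\delta>0$. If $P_\theta(F_k)>1/2$, then (2.2) and the first inequality of (3.7) give, for large $k$,

$$\ell_{k+1}\ge\ell_k\ge b(\theta,\{\theta'\})\big(\tfrac12\log m_k-O(1)\big)\ge k+1.$$

It follows that $\liminf_k\ell_k/k>0$. Since $\log\log n_k=O(k)$, the proof is complete. □
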